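\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\X{\mathcal{X}}
\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\E{\mathbb{E}}
\def\Ex{\mathcal{E}}

\title{On Learning with Unboundedly Many Augmented Classes via Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class that is missing from the labeled data can be learned by subtracting the known classes from unlabeled data. We ask whether this can go on forever. Each unlabeled batch of size $n$ brings one more augmented class, with proportion at least $\theta$, and the classes to be subtracted were themselves learned without labels. For $\theta<1/2$, errors can grow by the factor $\lambda=(1-\theta)/\theta$ in every round, and in the worst case every learner fails after $O(\log n)$ rounds. We show that the obstacle is the overlap of the classes, not their number. If a forest with one $\ell$-leaf tree per class has top-$k$ error $\tau_k$ on each class, then the minimax excess risk over streams of unbounded length is
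\[
\min_{k\ge0}\ \lambda^{2k}\big(\tau_k+\sqrt{\ell/n}\big),
\]
up to a logarithmic factor and constants depending on $\theta$. Learning can therefore go on forever if and only if $\inf_k\lambda^{2k}\tau_k=0$. A convex pseudo-labeling approach attains this rate without knowing $(\tau_k)$. We also prove a sharp threshold for randomly drawn classes, and we extend the guarantee to unknown class proportions.
\end{abstract}

\section{Introduction}

A learning system in an open environment keeps meeting classes that nobody has labeled \citep{Zhou22}. Learning with augmented class formalizes one such encounter: the learner has labeled data from known classes, together with unlabeled data that also contain a new class \citep{Da14}. A deployed system must do this repeatedly. A driving system that learned one new kind of vehicle last month has to treat that kind as known when the next one appears, although it has never seen a label for it.

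Several approaches have guarantees for a single encounter. \citet{Liu18} gave PAC bounds for detecting the augmented class. \citet{Zhang20} derived an unbiased risk estimator by subtracting the known classes from the unlabeled distribution, and \citet{Shu23} extended it to general losses. These analyses merge everything new into one class, and they only subtract classes for which clean samples exist.

Forests have been used for streams of emerging classes by \citet{Mu17}. Recently, \citet{Xu25} proposed LACForest, which subtracts inside each node, clips the result at zero, and then trains on pseudo-labels. They proved convergence within a node, and named streaming data and multiple augmented classes as future directions. When these two directions are combined, each round inherits the errors of earlier rounds, and it is not clear that any fixed batch size can sustain learning indefinitely.

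This work determines when it can. Let $\theta$ bound the proportion of each arriving class from below, and let $\lambda=(1-\theta)/\theta$. Our contributions are the following.

\begin{itemize}
\item We show that local clipping stops the accumulation of errors. Unbiased subtraction can amplify noise by order $\lambda^t$ in $t$ rounds, even for disjoint classes. For $\theta<1/2$, the iterated estimator of \citet{Xu25} amplifies it by order at most $\lambda^{2k}$ when at most $k$ classes overlap at any point, whatever $t$ is.

\item We determine the minimax excess risk, up to a logarithmic factor, for $\theta<1/2$ and general overlap profiles (Theorem~\ref{thm:main}). This gives a necessary and sufficient condition for learning unboundedly many augmented classes. The upper bound requires no density or smoothness, and it does not depend on the number of classes, even logarithmically.

\item We prove a sharp threshold for random classes that cover each informative instance with probability at most $p$. If $\theta=1/(D+1)$ for an integer $D\ge2$, then learning can be sustained for $p<1/D^2$ and cannot for $p>1/D^2$. We also handle unknown proportions under an anchor assumption.
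\end{itemize}

Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:clip} analyzes recursive clipping. Section~\ref{sec:pl} develops the pseudo-labeling approach and proves its optimality. Section~\ref{sec:ext} treats random classes and unknown proportions, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\X=\mathbb{R}^d$, and let $P_s$ be the distribution of class $s=1,2,\ldots$ over $\X$. In round $t$, the distribution $\D_t$ picks class $s$ with probability $\pi_{ts}$ and then draws an instance from $P_s$. Its marginal is $Q_t=\sum_s\pi_{ts}P_s$. We use a sequential form of the class shift assumption.

\begin{assumption}\label{ass:shift}
For some $\theta\in(0,1)$ and all $t$, we have $\pi_{tt}\ge\theta$, and $\pi_{ts}=0$ for $s>t$.
\end{assumption}

We call such a collection $(P_s,\pi_{ts})$ a \emph{stream}. Old classes may change their proportions, disappear and return. In round $t$ the learner receives an unlabeled batch $x_{t,1},\ldots,x_{t,n}$, drawn i.i.d.\ from $Q_t$ and independently of other batches. We denote its empirical measure by $\hat Q_t$. The learner then outputs a classifier $f$, whose risk is $R_t(f)=\Pr_{\D_t}[f(x)\ne y]$.

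A round with $\pi_{tt}=1$ supplies a labeled class, so the usual problem corresponds to several such rounds followed by one mixed round. As in the analyses of \citet{Zhang20} and \citet{Xu25}, we first take the proportions to be known. Section~\ref{sec:unknown} estimates them.

Write $[t]=\{1,\ldots,t\}$ and $(z)_+=\max(z,0)$. Define
\[
\lambda=\frac{1-\theta}{\theta},\qquad M_s=\pi_{ss}P_s,\qquad
L_{rs}=\begin{cases}\pi_{rs}/\pi_{ss}& s<r,\\ 0& s\ge r.\end{cases}
\]
When we discuss round $t$, vectors and matrices are indexed by $[t]$, and $a$ denotes the last row of $I+L$. Every row of $L$ sums to at most $\lambda$, and $1+\lambda=1/\theta$. Hence
\begin{equation}\label{eq:basic}
Q=(I+L)M,\qquad R_t(f)=1-\sum_{s\in[t]}a_sM_s(f^{-1}(s)),\qquad \|aL^j\|_1\le\lambda^j/\theta .
\end{equation}

Let $\H$ be the family of sets that are unions of leaves of an axis-parallel decision tree with at most $\ell$ leaves. Let $\F_t$ consist of all $f\colon\X\to\{0\}\cup[t]$ with $f^{-1}(s)\in\H$ for each $s\in[t]$, where the output $0$ is always an error. Thus $\F_t$ is a family of forests with one tree per class, and it contains every single tree with $\ell$ leaves. The excess risk is $\Ex_t(f)=R_t(f)-\inf_{f'\in\F_t}R_t(f')$.

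\begin{definition}\label{def:overlap}
Let $\tau=(\tau_k)_{k\ge0}$ be a sequence in $[0,1]$ with $\tau_0=1$. A stream has \emph{overlap profile} $\tau$ if, for every $k$, there are sets $K_1,K_2,\ldots\in\H$, called \emph{cores}, such that no point lies in more than $k$ of them and $P_s(\X\setminus K_s)\le\tau_k$ for all $s$.
\end{definition}

In other words, some forest proposes at most $k$ labels for each instance and misses each class with probability at most $\tau_k$. The cores may depend on $k$ and are unknown to the learner. Our upper bounds for round $t$ use only the first $t$ cores, so in those bounds one may always take $\tau_k=0$ for $k\ge t$. The notation $O_\theta$ and $\Theta_\theta$ hides constants that depend only on $\theta$.

\section{The Recursive Clipping Approach}\label{sec:clip}

The standard unbiased estimate of $M$ is $(I+L)^{-1}\hat Q$. Consider the chain
\begin{equation}\label{eq:chain}
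Q_1=P_1,\qquad Q_s=\theta P_s+(1-\theta)P_{s-1}\quad\text{for } s\ge2 .
\end{equation}
Here the error in the estimate of $M_t$ contains the term $\theta(-\lambda)^{t-1}(\hat Q_1-Q_1)$. This term grows exponentially for $\theta<1/2$, even if all classes have disjoint supports.

\citet{Xu25} estimate the augmented mass of a node by the positive part of its unlabeled mass minus its weighted labeled mass. We iterate this rule. Let $g_s$ and $q_s$ be the densities of $M_s$ and $Q_s$ with respect to a common measure. Let $\hat q_s$ be any estimate of $q_s$, for example one built from the leaf frequencies of a tree or forest. Define
\begin{equation}\label{eq:clip}
\hat g_s(x)=\Big(\hat q_s(x)-\sum_{r<s}L_{sr}\hat g_r(x)\Big)_+,\qquad
f^{\rm clip}_t(x)\in\arg\max_{s\in[t]}a_s\hat g_s(x).
\end{equation}
This rule makes one pass over the stream and never revises an earlier class.

\begin{lemma}\label{lem:clip}
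Fix $x\in\X$ and $J\subseteq[t]$ with $|J|\le k$. Let $g_{J^c}$ be the vector $g$ with its entries in $J$ set to zero. Then, entrywise at $x$,
\[
|\hat g-g|\le\sum_{j=0}^{2k+1}L^j\big(|\hat q-q|+g_{J^c}\big).
\]
\end{lemma}

Clipping thus cuts off the expansion of $(I+L)^{-1}$ after $2k+2$ terms. An overestimate is inherited only from an earlier underestimate, and a class that is absent at $x$ cannot be underestimated there. So every second step in a chain of errors has to use a new class that is present at $x$.

\begin{theorem}\label{thm:clip}
Suppose that the stream has overlap profile $\tau$, where the cores may be arbitrary measurable sets, and that $\E\|\hat q_s-q_s\|_1\le\eta$ for all $s$. Let $R_t^*$ be the Bayes risk of $\D_t$. For all $t$ and $k$,
\[
\E R_t(f_t^{\rm clip})-R_t^*\le\frac{\tau_k+\eta}{\theta}\sum_{j=0}^{2k+1}\lambda^j .
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:clip}. If each $Q_s$ is supported on at most $\ell$ points, empirical frequencies give $\eta=\sqrt{\ell/n}$. We will see that the bound is then optimal for $\theta<1/2$, up to a constant depending on $\theta$. For general distributions no accurate density estimate exists, and we need another approach.

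\section{The Pseudo-Labeling Approach}\label{sec:pl}

Our second approach gives each instance a soft pseudo-label for the class that arrived with its batch. The pseudo-labels are chosen jointly, so that they reproduce the batches on intersections of trees.

\subsection{Stability of Nonnegative Solutions}

Let $\H_j$ consist of all intersections of $j+3$ members of $\H$. Since $\X\in\H$, we have $\H\subseteq\H_0\subseteq\H_1\subseteq\cdots$. For a signed measure $\mu$, put $\|\mu\|_j=\sup_{B\in\H_j}|\mu(B)|$.

\begin{lemma}\label{lem:stable}
Let $L$ be any nonnegative strictly lower triangular matrix. Let $M,M'$ be vectors of finite nonnegative measures, and let $\xi=(I+L)(M-M')$. Suppose that $W,K_1,\ldots,K_t\in\H$ satisfy $M_s(W\setminus K_s)\le\omega$ for all $s$. For every $k\ge0$, $s\in[t]$ and $B\in\H$,
\[
|(M_s-M_s')(B\cap W)|\le\sum_{j=0}^{2k}\sum_{r}(L^j)_{sr}\big(\|\xi_r\|_j+\omega\big)+\Omega_s ,
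\]
where
\[
\Omega_s=\sum_{j\in\{2k,2k+1\}}\ \sum_{s=s_0>s_1>\cdots>s_j}L_{s_0s_1}\cdots L_{s_{j-1}s_j}\,
M_{s_j}\Big(\bigcap_{i=1}^kK_{s_{j-2i}}\Big).
\]
An empty product equals $1$, and an empty intersection equals $\X$.
\end{lemma}

The remainder $\Omega_s$ measures the mass of one class inside the cores of $k$ other classes, so it is small when the overlap is small. The competitor $M'$ need not have small overlap. It only has to be nonnegative, and this is why a convex program suffices. The proof is in Appendix~\ref{app:stable}.

\subsection{Construction of the Forest}

Set
\begin{equation}\label{eq:eps}
\Gamma=\ln(16dn/\theta),\qquad \epsilon_j=8\sqrt{(j+3)\ell\,\Gamma/n},\qquad
U_k(z)=\sum_{j=0}^{2k+1}\lambda^j(z+\epsilon_j).
\end{equation}
Like LACForest, the approach has two steps. Both are run in each round $t$.

\subsubsection*{Step-I: Joint Selection of Pseudo-Labels}

For $w\in[0,1]^{t\times n}$, regard $w_{s,i}$ as the degree to which $x_{s,i}$ belongs to class $s$. Define
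\[
M^w_s=\frac1n\sum_{i\in[n]}w_{s,i}\,\delta_{x_{s,i}},\qquad \zeta(w)=\hat Q-(I+L)M^w ,
\]
where $\delta_x$ is the point mass at $x$. We choose $\hat w$ to minimize, within an additive error of $1/n$, the convex function
\begin{equation}\label{eq:obj}
\Phi(w)=\sum_{j=0}^{t-1}\sum_{r\in[t]}(aL^j)_r\Big(\|\zeta_r(w)\|_j-\frac{2\epsilon_j}{\theta}\Big)_+ .
\end{equation}
Each batch is weighted by its influence on the current round. This avoids a union bound over rounds.

\subsubsection*{Step-II: Training on Pseudo-Labels}

We give $x_{s,i}$ the label $s$ and the weight $a_s\hat w_{s,i}$, and output a forest of largest weighted accuracy:
\[
\hat f_t\in\arg\max_{f\in\F_t}\sum_{s\in[t]}a_sM_s^{\hat w}(f^{-1}(s)).
\]

\begin{theorem}\label{thm:upper}
For every stream with overlap profile $\tau$, and for all $t$ and $k$,
\[
\E\,\Ex_t(\hat f_t)\le 10\,\theta^{-2}\,U_k(\tau_k).
\]
\end{theorem}

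The proof is in Appendix~\ref{app:upper}. The approach uses neither $k$ nor $\tau$, and the bound does not depend on $t$ or on the number of classes in a batch. For $\theta>1/2$ we have $\lambda<1$, and taking $k=t$ gives the rate $O_\theta(\sqrt{\ell\,\Gamma/n})$ with no condition on overlap.

A subgradient of $\Phi$ requires two weighted binary classification problems over $\H_j$ for each pair $(r,j)$. For $\theta<1/2$, polynomially many such problems suffice for the rate in Theorem~\ref{thm:main} (Appendix~\ref{app:main}). The approach is thus a reduction to exact supervised fitting of trees and their intersections. We make no claim about greedy fitting.

\subsection{Minimax Optimality}

From now on, write
\[
\nu=\sqrt{\ell/n}\qquad\text{and}\qquad \Psi_n(\tau)=\inf_{k\ge0}\lambda^{2k}(\tau_k+\nu).
\]
The infimum is attained when $\theta<1/2$.

\begin{theorem}\label{thm:lower}
Let $\theta<1/2$, $\ell\ge5$ and $\nu\le\tau_1$. There is an integer $T\le3+\log_\lambda\sqrt n$ and a finite family of streams, with common proportions and overlap profile $\tau$, such that the following holds. If the stream is drawn uniformly from the family, then every learner has expected excess risk at least $\theta^3\Psi_n(\tau)/80$ in every round $t\ge T$. This remains true if the learner sees all future batches.
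\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the chain \eqref{eq:chain}. It hides a perturbation below the sampling noise of the first batch, and each new class cancels the perturbation of the previous class with a larger one. The Bayes risk is zero in every round $t\ge T$, so the whole difficulty comes from the history. The condition $\nu\le\tau_1$ holds for all large $n$ unless $\tau_1=0$, that is, unless trees separate all classes exactly.

Define the minimax excess risk over unbounded streams by
\[
\mathcal{M}_n(\tau)=\inf_{\text{learners}}\ \sup_{\text{streams with profile }\tau}\ \sup_{t\ge1}\ \E\,\Ex_t .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result.

\begin{theorem}\label{thm:main}
Let $\theta<1/2$ and $\ell\ge5$. There is a constant $C_\theta$ such that, whenever $\nu\le\tau_1$,
\[
\frac{\theta^3}{80}\,\Psi_n(\tau)\ \le\ \mathcal{M}_n(\tau)\ \le\ C_\theta\ln(2dn)\,\Psi_n(\tau).
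\]
Moreover, for every profile $\tau$,
\[
\lim_{n\to\infty}\mathcal{M}_n(\tau)=0\quad\Longleftrightarrow\quad\inf_{k\ge0}\lambda^{2k}\tau_k=0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Three cases illustrate the theorem.
\begin{itemize}
\item With no restriction on overlap, $\Psi_n\ge1$. In the worst case, every learner has constant excess risk after $O_\theta(\log n)$ rounds.
\item Suppose that $\tau_j=1$ for $j<k$ and $\tau_j=0$ for $j\ge k$, where $k\ge2$. Then $\Psi_n=\min\{1+\nu,\lambda^{2k}\nu\}$. The batch size needed for a small excess risk $\varepsilon$ is $\Theta_\theta(\lambda^{4k}\ell/\varepsilon^2)$ up to logarithmic factors, however many classes arrive.
\item Suppose that $\tau_k=p^k$. Then learning cannot be sustained for $p\ge\lambda^{-2}$. For $0<p<\lambda^{-2}$ and $n\ge\ell$,
\begin{equation}\label{eq:geo}
\Psi_n=\Theta_\theta\Big((\ell/n)^{\frac12-\frac{\ln\lambda}{\ln(1/p)}}\Big).
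\end{equation}
\end{itemize}

Every batch distribution in Theorem~\ref{thm:lower} is supported on at most $\ell$ points. On such streams, Theorem~\ref{thm:clip} shows that recursive clipping attains the optimal rate $\Psi_n(\tau)$ without the logarithmic factor.

\section{Random Classes and Unknown Proportions}\label{sec:ext}

\subsection{A Sharp Threshold for Random Classes}

In Theorem~\ref{thm:lower}, an adversary sends overlapping classes one after another. Experiments on augmented classes usually select the classes at random. We now study random classes, where a constant fraction of all classes may overlap at every point. We also let each class produce one fixed uninformative instance, such as a missed detection, with an unknown class-dependent probability. We place this instance at the origin and all other instances in $W=\{x:x_1>0\}$.

\begin{assumption}\label{ass:random}
The proportions are fixed in advance. The pairs $(P_s,K_s)$ are i.i.d., with $K_s\in\H$, $K_s\subseteq W$ and $P_s(K_s\cup\{0\})=1$. For some $p\in(0,1)$, we have $\Pr[x\in K_s]\le p$ for every $x$.
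\end{assumption}

\begin{theorem}\label{thm:random}
Let $\theta<1/2$ and $n\ge\ell\ge2$, and take expectations also over the random classes.
\begin{enumerate}
\item[(i)] If $p<\lambda^{-2}$, then one learner satisfies, under Assumptions~\ref{ass:shift} and~\ref{ass:random},
\[
\sup_t\E\,\Ex_t=O_\theta\Big(\ln(2dn)\,(\ell/n)^{\frac12-\frac{\ln\lambda}{\ln(1/p)}}\Big).
\]
\item[(ii)] If $p>\lfloor\lambda\rfloor^{-2}$, then there is $c=c(\theta,p)>0$ with the following property. For every $n$, there are a round $t$ and a random stream satisfying both assumptions on which every learner has $\E\,\Ex_t\ge c$.
\end{enumerate}
\end{theorem}

For $\theta=1/(D+1)$ with an integer $D\ge2$, the threshold is therefore exactly $p=1/D^2$. The lower bound uses only labeled batches and uniform mixtures of one new and $D$ old classes. Its proof, in Appendix~\ref{app:random}, shows that an initial ambiguity of probability about $2^{-n}$ spreads as a supercritical branching process. The construction uses the uninformative instance, and we do not know the threshold without it.

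\subsection{Unknown Proportions}\label{sec:unknown}

Even one mixture proportion is unidentifiable without a further condition \citep{Blanchard10}. We use an anchor condition in the spirit of \citet{Scott15}.

\begin{assumption}\label{ass:anchor}
For each $s$ there is an unknown $G_s\in\H$ with $P_s(G_s)\ge\rho>0$ and $P_r(G_s)=0$ for all $r\ne s$. Each round contains at most $m\ge1$ old classes.
\end{assumption}

\begin{theorem}\label{thm:unknown}
Under Assumptions~\ref{ass:shift} and~\ref{ass:anchor}, there is a learner that knows $\theta,\rho,m$ but not the proportions, and that satisfies
\[
\E\,\Ex_t\le\frac{31\,m}{\theta^4\rho}\,U_k(\tau_k)
\]
for all $t$ and $k$ on every stream with overlap profile $\tau$. Here $\Gamma$ in \eqref{eq:eps} is replaced by $\ln(16dnt/\theta)$.
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. It estimates the proportions of class $s$ on sets that no batch before round $s$ has visited, so that errors in the pseudo-labels never enter the estimated proportions. The streams of Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass:anchor} with $\rho=1/2$ and $m=2$. For fixed $\theta<1/2$, $\rho\le1/2$ and $m\ge2$, the bound thus matches that lower bound up to logarithmic factors in $d$, $n$ and $t$.

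\subsection{Related Works}

The closest guarantees concern learning from several unlabeled datasets. \citet{Tang22} bound the excess risk through the inverse of the proportion matrix. Their constant is at least $\theta\lambda^{t-1}$ on the chain \eqref{eq:chain}, whatever the overlap. \citet{Katz19} recover classes from mixtures with an unknown full-rank proportion matrix, and \citet{Bonnet26} approach this task through the geometry of the mixture posterior. For streams, \citet{Qian23} handle a new class under online label shift, and \citet{Roy22} and \citet{Zhang22} develop practical methods for continual class discovery. We know of no earlier characterization of when a fixed batch size suffices for unboundedly many overlapping classes.

Several of our tools have precedents. Nonnegative risk correction is due to \citet{Kiryo17}, and \citet{Wilton22} applied it inside tree nodes before \citet{Xu25}. Nonnegativity is known to regularize sparse inverse problems \citep{Donoho92,Slawski13}. In super-resolution, \citet{Morgenshtern16} found a noise amplification whose exponent is twice a local sparsity, which resembles our $\lambda^{2k}$. Alternating upper and lower bounds appear in the decoder of \citet{Lu08}. Step-I is a minimum distance method in the spirit of \citet{Yatracos85}. Theorem~\ref{thm:lower} uses Assouad's method \citep{Tsybakov09}, and Theorem~\ref{thm:random}(ii) adapts the idea of comparison with an erasure process from coding theory \citep{Richardson01}. The ratio estimator behind Theorem~\ref{thm:unknown} follows \citet{Blanchard10} and \citet{Scott15}.

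\section{Conclusion}\label{sec:con}

We have studied whether a learner can keep acquiring augmented classes without new labels. When new classes may be a minority of their batches, this is possible exactly when $\inf_k\lambda^{2k}\tau_k=0$, and the optimal rate is $\Psi_n(\tau)$ up to a logarithmic factor. Both of our approaches rely on the nonnegativity of class masses, which they enforce through the two ingredients of LACForest: local clipping and pseudo-labels. It remains open to find the exact rate at $\theta=1/2$, to locate the random-class threshold for non-integer $\lambda$, and to attain the distribution-free rate with greedy trees and without storing past batches.

\appendix
\section{Detailed Proofs}

\subsection{Proofs of Lemma~\ref{lem:clip} and Theorem~\ref{thm:clip}}\label{app:clip}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Put $e=\hat g-g$ and $\xi=\hat q-q$, and let $e^+,e^-$ be the positive and negative parts of $e$. Since $g=q-Lg$, Eqn.~\eqref{eq:clip} gives
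\[
e_s=\max\{-g_s,\ \xi_s-(Le)_s\}.
\]
Let $I_J$ be the diagonal matrix that indicates $J$. Then
\begin{equation}\label{eq:pm}
e^+\le|\xi|+Le^-,\qquad e^-\le I_J(|\xi|+Le^+)+g_{J^c}.
\end{equation}
With $V=I_JL^2$, these imply
\[
e^-\le I_J(I+L)|\xi|+g_{J^c}+Ve^- .
\]
A nonzero entry of $V^kI_J$ would require $k+1$ strictly decreasing indices in $J$. Hence $V^kI_J=0$ and $V^{k+1}=0$. Iterating the last inequality and using $0\le V\le L^2$, we get
\[
e^-\le\sum_{j=0}^{2k-1}L^j|\xi|+\sum_{i=0}^kL^{2i}g_{J^c}.
\]
By \eqref{eq:pm}, it follows that
\[
e^+\le\sum_{j=0}^{2k}L^j|\xi|+\sum_{i=0}^kL^{2i+1}g_{J^c}.
\]
The claim follows from $|e|=\max(e^+,e^-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Since $f^{\rm clip}_t(x)$ maximizes $a_s\hat g_s(x)$, its risk exceeds $R^*_t$ by at most $\sum_sa_s\|\hat g_s-g_s\|_1$. Apply Lemma~\ref{lem:clip} at each $x$ with $J=\{s:x\in K_s\}$. The $s$-th entry of $g_{J^c}$ then integrates to $M_s(\X\setminus K_s)\le\tau_k$. Integrating, taking expectations and using $\|aL^j\|_1\le\lambda^j/\theta$ proves the theorem.
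\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\begin{proof}
Let $\Delta=M-M'$, so that $\Delta=\xi-L\Delta$. For measurable $C\subseteq W$, nonnegativity of $M'_r$ gives $\Delta_r(C\setminus K_r)\le M_r(W\setminus K_r)\le\omega$. Therefore
\begin{align*}
\Delta_r(C)&\le\omega+|\xi_r(C\cap K_r)|+\sum_{u<r}L_{ru}\big(-\Delta_u(C\cap K_r)\big),\\
-\Delta_r(C)&\le|\xi_r(C)|+\sum_{u<r}L_{ru}\,\Delta_u(C).
\end{align*}
Start from $\Delta_s(B\cap W)$ or its negative, and substitute these two inequalities alternately into all $\Delta$-terms.

After $j$ substitutions, the $\Delta$-terms are indexed by paths $s=s_0>\cdots>s_j$. They have coefficients $L_{s_0s_1}\cdots L_{s_{j-1}s_j}$ and a common sign. The set in each term is $B\cap W$, intersected with the cores of those earlier vertices of the path at which the sign was positive. The next substitution evaluates $\xi_{s_j}$ on an intersection of at most $j+3$ members of $\H$. It thus adds at most $\sum_r(L^j)_{sr}(\|\xi_r\|_j+\omega)$ to the bound.

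Stop after $j=2k$ substitutions if the initial sign was positive, and after $j=2k+1$ otherwise. In both cases the remaining terms have the form $\Delta_{s_j}(C)$ with $C\subseteq\bigcap_{i=1}^kK_{s_{j-2i}}$. Since $\Delta_{s_j}\le M_{s_j}$, their weighted sum is at most $\Omega_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{DGL96}. If a family of sets has at most $S$ traces on any $n$ points, then the largest deviation between empirical and true probabilities on that family exceeds $\epsilon$ with probability at most $8Se^{-n\epsilon^2/32}$.

A member of $\H$ is specified by one of at most $4^\ell$ tree shapes, one of at most $2^\ell$ sets of leaves, and fewer than $\ell$ splits. Each split acts on $n$ points in at most $d(n+1)$ ways. Hence $\H$ has at most $(16dn)^\ell$ traces, and $\H_j$ has at most $e^{(j+3)\ell\Gamma}$.

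Let $w^*_{s,i}$ indicate that the hidden label of $x_{s,i}$ is $s$. Then $M_s^{w^*}(B)$ is the empirical frequency of $B\times\{s\}$ in batch $s$, and its mean is $M_s(B)$. Define
\[
Z_{r,j}=\max\big\{\|\hat Q_r-Q_r\|_j,\ \|M_r^{w^*}-M_r\|_j\big\}\in[0,1].
\]
Since $n\epsilon_j^2/32=2(j+3)\ell\Gamma$, we have
\begin{equation}\label{eq:vc}
\E(Z_{r,j}-\epsilon_j)_+\le\Pr[Z_{r,j}>\epsilon_j]\le16e^{-(j+3)\Gamma}\le\frac1n\Big(\frac{\theta}{16}\Big)^{j+2}.
\end{equation}
In particular, $\E Z_{r,j}\le2\epsilon_j$.

\begin{lemma}\label{lem:pl}
Let $W$, $K_s$, $\omega$ and $\Omega_s$ be as in Lemma~\ref{lem:stable} for the true $M$ and $L$. Then
\[
\E\sum_sa_s\sup_{B\in\H}|(M_s-M_s^{\hat w})(B\cap W)|
\le\frac1\theta\sum_{j=0}^{2k}\lambda^j\Big(\omega+\frac{5\epsilon_j}\theta\Big)+\sum_sa_s\Omega_s .
\]
\end{lemma}

\begin{proof}
From $\zeta(w^*)=(\hat Q-Q)-(I+L)(M^{w^*}-M)$, we obtain
\begin{equation}\label{eq:true}
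\|\zeta_r(w^*)\|_j\le2Z_{r,j}+\sum_uL_{ru}Z_{u,j}.
\end{equation}
The coefficients on the right sum to at most $2+\lambda\le2/\theta$. Using \eqref{eq:vc} and $\|aL^j\|_1\le\theta^{-j-1}$, we get
\[
\E\Phi(w^*)\le\sum_{j\ge0}\theta^{-j-1}\cdot\frac2\theta\cdot\frac1n\Big(\frac\theta{16}\Big)^{j+2}\le\frac1n .
\]
Hence $\E\Phi(\hat w)\le2/n\le\epsilon_0$.

Apply Lemma~\ref{lem:stable} with $M'=M^{\hat w}$. Here $\xi=Q-\hat Q+\zeta(\hat w)$, so
\[
\|\xi_r\|_j\le Z_{r,j}+\frac{2\epsilon_j}{\theta}+\Big(\|\zeta_r(\hat w)\|_j-\frac{2\epsilon_j}\theta\Big)_+ .
\]
The first two terms have total expectation at most $4\epsilon_j/\theta$. The last terms, summed with weights $(aL^j)_r$, contribute at most $\Phi(\hat w)$, because $L^j=0$ for $j\ge t$. The claim now follows from \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $W=\X$, $\omega=\tau_k$ and the cores from Definition~\ref{def:overlap}. The intersection of the cores of $k$ classes is disjoint from the core of any other class. Hence $\Omega_s\le(\lambda^{2k}+\lambda^{2k+1})\tau_k$.

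For every $f\in\F_t$, the objective of Step-II differs from $1-R_t(f)$ by at most $\sum_sa_s\sup_{B\in\H}|(M_s-M^{\hat w}_s)(B)|$. The excess risk of its maximizer is at most twice this quantity. By Lemma~\ref{lem:pl},
\[
\E\,\Ex_t(\hat f_t)\le\frac2\theta\sum_{j=0}^{2k+1}\lambda^j\Big(2\tau_k+\frac{5\epsilon_j}\theta\Big)\le\frac{10}{\theta^2}U_k(\tau_k).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Write $\Psi=\Psi_n(\tau)$, and note that $\Psi\le1+\nu\le2$. Put $h=\Psi/(20\lambda^2)\le1/10$. Let $T$ be the smallest integer with $T\ge3$ and $h\lambda^{1-T}\le\nu/10$. Then $T\le3+\log_\lambda\sqrt n$. Set $b_s=h\lambda^{s-T}$ for $s\in[T]$, and $N=\lfloor(\ell-3)/2\rfloor\ge\ell/6$.

\medskip\noindent\emph{The streams.}
All points lie on the first coordinate axis. Place the points $x_{i,+}$ and $x_{i,-}$, $i\in[N]$, at the positions $1,\ldots,2N$. Place a private point $z_s$ for class $s$ at position $-s$.

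For $\sigma\in\{+,-\}^N$, let $\mu_\sigma$ be uniform on $\{x_{i,\sigma_i}:i\in[N]\}$. The measure $\mu=(\mu_\sigma+\mu_{-\sigma})/2$ does not depend on $\sigma$. Define
\begin{align*}
P_1&=\tfrac12\delta_{z_1}+(\tfrac12-b_1)\mu+b_1\mu_\sigma,\\
P_s&=(1-b_s)\delta_{z_s}+b_s\,\mu_{(-1)^{s-1}\sigma}&&\text{for }2\le s\le T,\\
P_s&=\delta_{z_s}&&\text{for }s>T.
\end{align*}
The first $T$ rounds follow the chain \eqref{eq:chain}. For $t>T$, the distribution $\D_t$ draws from class $t$ with probability $\theta$, and from $\D_T$ otherwise.

\medskip\noindent\emph{The overlap profile.}
Associate with the point at position $c$ the slab $\{x:c-\frac12<x_1\le c+\frac12\}$. The slabs of the support of any class form a member of $\H$. This takes at most $5$ leaves for class $1$, and at most $2N+3\le\ell$ leaves for any other class.

For $k=0$, take empty cores. For $k\ge1$, give class $1$ and each class $s$ with $\max\{1,T-2(k-1)\}<s\le T$ the slabs of its whole support. Give every other class only the slab of its private point. By parity, each $x_{i,\pm}$ lies in the core of class $1$ and in at most $k-1$ other cores. Each private point lies in one core.

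If $T-2(k-1)\le1$, no class has mass outside its core. Otherwise, the largest such mass is
\[
b_{T-2(k-1)}=\frac{\Psi}{20\lambda^{2k}}\le\frac{\tau_k+\nu}{20},
\]
so it suffices to show $\nu\le\tau_k$. For $k=1$ this is assumed. For $k\ge2$ we have $T\ge4$, and the minimality of $T$ gives $b_2>\nu/10$. Hence $\nu/10<b_{T-2(k-1)}\le(\tau_k+\nu)/20$, which yields $\nu<\tau_k$.

\medskip\noindent\emph{Information about $\sigma$.}
Since $\theta b_s=(1-\theta)b_{s-1}$, the terms in $\mu_\sigma$ and $\mu_{-\sigma}$ combine to $2\theta b_s\mu$ in $Q_s$ for $2\le s\le T$. Thus only $Q_1$ depends on $\sigma$. It gives the masses $(1\pm2b_1)/(4N)$ to the two points of each pair.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of all the data is
\[
\frac{nb_1}{N}\ln\frac{1+2b_1}{1-2b_1}\le\frac{5nb_1^2}{N}\le\frac{\ell}{20N}\le\frac12 ,
\]
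where we used $b_1\le\nu/10\le1/10$. By Pinsker's inequality, their total variation distance is at most $1/2$.

\medskip\noindent\emph{The risk.}
Let $t\ge T$. Since $T\ge3$, the classes present in $\D_t$ have disjoint supports, and $\F_t$ contains a classifier with zero risk. Each point $x_{i,\pm}$ has mass at least $(1-\theta)\theta h/N\ge\theta h/(2N)$. Its label is $T$ for one value of $\sigma_i$ and $T-1$ for the other.

Pair each $\sigma$ with its flip in coordinate $i$. By the total variation bound, any learner mislabels $x_{i,\pm}$ with average probability at least $1/4$. Summing over the $2N$ points gives an expected excess risk of at least
\[
\frac{\theta h}4=\frac{\theta\Psi}{80\lambda^2}\ge\frac{\theta^3\Psi}{80}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The upper bound needs only $\nu\le1$. Let $k$ attain $\Psi_n(\tau)$. Then $\lambda^{2k}\nu\le\Psi_n(\tau)\le2$, so $\lambda^{2k}\le2\sqrt n$ and $k=O_\theta(\ln(2n))$. Hence $\epsilon_j=O_\theta(\nu\ln(2dn))$ for $j\le2k+1$. Also, $\sum_{j\le2k+1}\lambda^j\le\lambda^{2k+2}/(\lambda-1)$. Therefore
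\begin{equation}\label{eq:UPsi}
U_k(\tau_k)=O_\theta\big(\ln(2dn)\,\Psi_n(\tau)\big),
\end{equation}
and Theorem~\ref{thm:upper} gives the upper bound.

For each fixed $k$, Theorem~\ref{thm:upper} also gives $\limsup_n\mathcal{M}_n(\tau)=O_\theta(\lambda^{2k}\tau_k)$. This proves convergence when the infimum is zero. If the infimum is positive, then $\tau_1>0$. Theorem~\ref{thm:lower} then applies for all large $n$, and $\Psi_n(\tau)\ge\inf_k\lambda^{2k}\tau_k>0$.
\end{proof}

To verify \eqref{eq:geo}, let $k^*\ge0$ be the real number with $p^{k^*}=\nu$. For $k\le k^*$ we have $(\lambda^2p)^k\ge\lambda^{2k^*}\nu$, and for $k\ge k^*$ we have $\lambda^{2k}\nu\ge\lambda^{2k^*}\nu$. Together with the choice $k=\lceil k^*\rceil$, this gives $\lambda^{2k^*}\nu\le\Psi_n\le2\lambda^{2k^*+2}\nu$.

Finally, consider the cost of Step-I. The proof of Lemma~\ref{lem:pl} uses only the terms of \eqref{eq:obj} with $j\le2k$. The rate in Theorem~\ref{thm:main} is thus unchanged if we keep only the $O_\theta(\ln(2n))$ levels with $\lambda^j\le2\sqrt n$. By the Cauchy--Schwarz inequality,
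\[
\|\zeta_r(w)-\zeta_r(w')\|_j\le\frac{\|w-w'\|_2}{\theta\sqrt n}.
\]
The truncated objective is therefore $O_\theta(1)$-Lipschitz on a cube of diameter $\sqrt{nt}$. Projected subgradient descent reaches accuracy $1/n$ in $O_\theta(n^3t)$ steps.

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\begin{proof}[Proof of (i)]
Condition on the classes, and apply Lemma~\ref{lem:pl} with $W=\{x:x_1>0\}$ and $\omega=0$. The indices on a path are distinct, so independence and Fubini's theorem give
\[
\E\,M_{s_j}\Big(\bigcap_{i=1}^kK_{s_{j-2i}}\Big)\le p^k .
\]
Hence $\E\Omega_s\le(\lambda^{2k}+\lambda^{2k+1})p^k$.

In Step-II, replace $M_s^{\hat w}$ by the signed measure that agrees with it on $W$ and gives the origin the mass $\pi_{ss}-M_s^{\hat w}(W)$. Since $M_s(\{0\})=\pi_{ss}-M_s(W)$, the error of this measure on any member of $\H$ is at most $2\sup_{B\in\H}|(M_s-M_s^{\hat w})(B\cap W)|$.

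As in the proof of Theorem~\ref{thm:upper}, we obtain $\E\,\Ex_t\le20\theta^{-2}U_k(p^k)$ for every $k$. Eqns.~\eqref{eq:UPsi} and~\eqref{eq:geo} finish the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $D=\lfloor\lambda\rfloor$. Then $1/(D+1)\ge\theta$ and $D\sqrt p>1$, so $D\ge2$.

\medskip\noindent\emph{An ambiguity that reproduces itself.}
For an integer $A\ge1$, let $v$ have the law
\[
\Pr[v=i]=c_Ap^i\quad(0\le i\le A),\qquad c_A=\frac{1-p}{1-p^{A+1}} .
\]
Call $b\in\{0,1\}$ a \emph{tilted bit} if $\Pr[b=1]/\Pr[b=0]=\sqrt p$. Suppose that such a bit is independent of $v$, and that we observe $v+b=u$. If $u\in\{0,A+1\}$, then $v$ is determined. If $1\le u\le A$, then
\begin{equation}\label{eq:odds}
\frac{\Pr[v=u\mid v+b=u]}{\Pr[v=u-1\mid v+b=u]}=\frac{p^u}{p^{u-1}\sqrt p}=\sqrt p ,
\end{equation}
so $v$ is again a known integer plus a tilted bit. This second case has probability
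\[
\gamma=1-\frac{c_A(1+p^{A+1/2})}{1+\sqrt p},
\]
which tends to $\sqrt p$ as $A\to\infty$. Fix $A$, depending only on $p$ and $D$, such that $D\gamma>1$.

\medskip\noindent\emph{The stream.}
Let the $v_s$ be i.i.d.\ copies of $v$, fix a point $x^\circ\in W$, and set
\[
P_s=\frac{v_s}{2A}\,\delta_{x^\circ}+\Big(1-\frac{v_s}{2A}\Big)\delta_0 .
\]
Take $K_s=W$ if $v_s>0$, and $K_s=\emptyset$ otherwise. Assumption~\ref{ass:random} holds because $1-c_A\le p$.

Index the first $t$ rounds by the vertices of a complete $D$-ary tree, with children before parents, so that $t$ is the root. A leaf $s$ has $Q_s=P_s$. An internal vertex has the uniform mixture of its own class and the classes of its children. The rounds after $t$ have $Q_s=P_s$.

We may give the learner extra information, since this cannot increase the smallest achievable risk. At an internal vertex, the law of the batch depends only on
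\[
y_s=v_s+\sum_{r\text{ child of }s}v_r ,
\]
and we reveal $y_s$. At a leaf, $P_s$ is an equal mixture of $\delta_0$ and another distribution. Call the leaf \emph{erased} if all $n$ draws use the first component. This has probability $2^{-n}$, independently of $v_s$. We reveal whether the leaf is erased, and we reveal $v_s$ if it is not. The first $t$ batches can be simulated from this information, so we may discard them.

\medskip\noindent\emph{Propagation.}
We define inductively a body of information $\mathcal I_s$. It contains everything revealed in the subtree of $s$, and it depends only on random variables of that subtree. Given $\mathcal I_s$, the value $v_s$ will be either determined, or a known integer plus a tilted bit. In the latter case we call $s$ \emph{ambiguous}.

At an erased leaf, we additionally reveal $v_s+b$ for a fresh tilted bit $b$. By \eqref{eq:odds}, a leaf has the required property and is ambiguous with probability $\alpha_0=2^{-n}\gamma>0$.

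At an internal vertex, $\mathcal I_s$ consists of $y_s$, the information of all children, and the exact values of all ambiguous children except the first. If no child is ambiguous, then $y_s$ determines $v_s$. Otherwise, condition on all of $\mathcal I_s$ except $y_s$. The subtrees are independent, so the bit $b$ of the first ambiguous child is still tilted, while $v_s$ has its original law and is independent of $b$. Observing $y_s$ then amounts to observing $v_s+b$, and \eqref{eq:odds} applies.

The probability $\alpha_j$ that a vertex of height $j$ is ambiguous therefore satisfies
\[
\alpha_{j+1}=\gamma\big(1-(1-\alpha_j)^D\big).
\]
This map is increasing and strictly concave on $[0,1]$. It fixes $0$ with slope $D\gamma>1$, and it sends $1$ to $\gamma<1$. Hence $\alpha_j$ converges to its unique positive fixed point $\alpha^*$, which does not depend on $n$. Choose $j$ with $\alpha_j\ge\alpha^*/2$, and let the tree have height $j+2$.

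\medskip\noindent\emph{The risk at the root.}
Let $r$ be the first child of the root $t$. Give the learner $\mathcal I_r$, all variables in the subtrees of the other children, and $y_t$. Consider the observable event that $r$ is ambiguous between $0$ and $1$, all other children have value $0$, and $y_t=1$. Its probability is
\[
\big(1-(1-\alpha_j)^D\big)\Pr[v+b=1]^2\,c_A^{D-1}\ \ge\ \frac{\alpha^*}2\Pr[v+b=1]^2\,c_A^{D-1}.
\]
On this event, $x^\circ$ has mass $1/(2A(D+1))$ under $\D_t$. It belongs entirely to class $t$ or entirely to class $r$, with conditional odds $\sqrt p:1$ by \eqref{eq:odds}. Any learner thus mislabels it with conditional probability at least $\sqrt p/(1+\sqrt p)$.

Since $\ell\ge2$, the family $\F_t$ contains a Bayes classifier for the two points $0$ and $x^\circ$. The expected excess risk is therefore at least the product of the probability of the event, the mass of $x^\circ$, and this conditional error probability. The lower bounds on all three depend only on $p$ and $D$.
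\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\begin{proof}
With $\Gamma=\ln(16dnt/\theta)$, the bound $16e^{-(j+3)\Gamma}$ in \eqref{eq:vc} sums to at most $1/n$ over $r\in[t]$ and $j\ge0$. At a cost of $1/n$ in the expectation, we may thus assume that $Z_{r,j}\le\epsilon_j$ for all such $r$ and $j$. We also discard the null event that $\hat Q_r(G_s)>0$ for some $r,s$ with $Q_r(G_s)=0$.

\medskip\noindent\emph{Estimating $L$.}
Call $G\in\H$ \emph{fresh for $s$} if $\hat Q_s(G)\ge\theta\rho/2$ and $\hat Q_u(G)=0$ for all $u<s$. For $r>s$, let
\[
\tilde L_{rs}=\min_{G\text{ fresh for }s}\frac{\hat Q_r(G)}{\hat Q_s(G)},
\]
with $\tilde L_{rs}=0$ if no set is fresh or if $r\le s$. Obtain $\hat L$ by scaling each row whose sum exceeds $\lambda$ down to sum $\lambda$. We claim that, for every $r$,
\begin{equation}\label{eq:beta}
\sum_s|\hat L_{rs}-L_{rs}|\le\beta:=\frac{4m\epsilon_0}{\theta^3\rho}.
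\end{equation}
If $\epsilon_0>\theta\rho/2$, then $\beta\ge2\lambda$ and the claim is trivial. Otherwise $G_s$ is fresh for $s$. For $r>s$ we have $Q_r(G_s)=L_{rs}Q_s(G_s)$, and so
\[
\hat Q_r(G_s)\le L_{rs}\hat Q_s(G_s)+\epsilon_0/\theta .
\]
Conversely, any fresh $G$ satisfies $M_u(G)\le Q_u(G)\le\epsilon_0$ for $u<s$. Hence $M_s(G)\ge\hat Q_s(G)-\epsilon_0/\theta$, and
\[
\hat Q_r(G)\ge L_{rs}M_s(G)-\epsilon_0\ge L_{rs}\hat Q_s(G)-\epsilon_0/\theta^2 ,
\]
where we used $\lambda/\theta+1\le\theta^{-2}$.

These two inequalities give $|\tilde L_{rs}-L_{rs}|\le2\epsilon_0/(\theta^3\rho)$. Moreover, $\tilde L_{rs}=0$ whenever $L_{rs}=0$, because then $\hat Q_r(G_s)=0$. Each row of $\tilde L$ thus has $\ell_1$-error at most $\beta/2$. The scaling changes a row by at most $\beta/2$, which proves \eqref{eq:beta}.

\medskip\noindent\emph{Learning with $\hat L$.}
Run both steps with $\hat L$ and the last row $\hat a$ of $I+\hat L$, and raise the threshold in \eqref{eq:obj} to $2\epsilon_j/\theta+\beta$. Denote the resulting residual and objective by $\hat\zeta$ and $\hat\Phi$. By \eqref{eq:true} and \eqref{eq:beta}, we have $\hat\Phi(w^*)=0$. Hence $\hat\Phi(\hat w)\le1/n$.

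Apply Lemma~\ref{lem:stable} with the matrix $\hat L$, with $W=\X$, and with $M'=M^{\hat w}$. Here
\[
\xi=(\hat L-L)M+(Q-\hat Q)+\hat\zeta(\hat w).
\]
So $\|\xi_r\|_j$ is at most the corresponding positive part in $\hat\Phi(\hat w)$ plus
\[
2\beta+\frac{3\epsilon_j}{\theta}\le\frac{11m\epsilon_j}{\theta^3\rho}.
\]
The rows of $\hat L$ sum to at most $\lambda$, so we can bound $\Omega_s$ as in the proof of Theorem~\ref{thm:upper}. This gives
\[
\sum_s\hat a_s\sup_{B\in\H}|(M_s-M_s^{\hat w})(B)|\le\frac{11m}{\theta^4\rho}U_k(\tau_k)+\frac1n .
\]
Replacing $a$ by $\hat a$ in \eqref{eq:basic} changes the accuracy of any classifier by at most $\beta$. Therefore
\[
\E\,\Ex_t\le\frac{22m}{\theta^4\rho}U_k(\tau_k)+2\beta+\frac3n\le\frac{31m}{\theta^4\rho}U_k(\tau_k),
\]
since $3/n\le\epsilon_0\le U_k(\tau_k)$.
\end{proof}

\end{document}
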